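# Sharp Penalty Dependence of Dual Weighted Residuals in Optimal Control of the Obstacle Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyer, Rademacher, and Wollner asked whether the remainder in their dual weighted residual identity for penalized obstacle control is bounded independently of the penalty parameter $\gamma$, or whether $\gamma$ must be coupled to the mesh size $h$. We answer this for global minimizers, with multilinear elements on uniform meshes of $(0,1)^d$, $d=2,3$, and exact integration. On a fixed mesh, with zero obstacle, the remainder diverges for an open set of data. For data bounded in $H^2\times L^2\times H^{-1}$, with obstacles vanishing on the boundary cells, the remainder and the computable estimator are both $O(h+\sqrt\gamma\,h^{2-d/6})$. Both bounds are attained for $Ch^{d/3-2}\le\gamma\le\exp(h^{-1/10})$, by data depending on $h$ and $\gamma$. In this range, uniform boundedness is therefore equivalent to $\gamma=O(h^{d/3-4})$.

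**Key words.** DWR method, obstacle problem, optimal control, penalization, lower bounds

**AMS subject classifications.** 65K15, 65N15, 65N30

## 1. Introduction

The subject of this paper is the dual weighted residual (DWR) method [2] for penalized optimal control of the obstacle problem. The method writes the error in the cost as a sum of weighted residuals and a remainder. It discards the remainder and approximates the residuals by a computable estimator.

Meyer, Rademacher, and Wollner [10] built an adaptive algorithm on this principle, using the penalty $\gamma^3(\psi-u)_+^3$. Their remainder is cubic in the discretization error but carries the factor $\gamma^3$. In [10, Remark 4 and Section 7] they leave open whether it has a bound independent of $\gamma$, or whether a coupling with the mesh is needed.

The approach was extended to Signorini's problem in [13], and DWR estimates without penalization are given in [8]. Two-sided DWR estimates under a saturation assumption are proved in [5]. The closest negative result we know is the example of Nochetto, Veeser, and Verani [12], where approximating the weights causes severe underestimation. That effect is separate from the linearization remainder. Counterexamples to higher-order $L^p$ estimates for the obstacle problem are found in [4].

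Two known facts suggest that the remainder might be bounded. The derivatives of penalized solution operators are bounded uniformly in the penalty parameter, see e.g. [1]. There are also finite element estimates for penalized states with the same uniformity [7]. Nevertheless, we prove the following in the setting of Section 2.

- Remainder and estimator are at most $C(h+\sqrt\gamma\,h^{2-d/6})$ for bounded data (Theorem 3.2).
- For a fixed mesh, $\psi=0$, and an open set of data, the remainder has the exact order $(\gamma\log^{d-1}\gamma)^{1/3}$ (Theorem 4.1).
- The upper bound is sharp in both parameters for $Ch^{d/3-2}\le\gamma\le\exp(h^{-1/10})$ (Theorem 5.1). The extremal data depend on $h$ and $\gamma$. For this data class, the critical coupling is $\gamma\sim h^{-10/3}$ for $d=2$ and $\gamma\sim h^{-3}$ for $d=3$.

The cause is that the discrete adjoint multiplier is bounded only as a functional on the finite element space. A thin contact zone inside a cell turns that cell into a lever, which amplifies the adjoint force. The amplified forces cancel against finite element functions, but not against the DWR weights.

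Section 2 fixes the setting and Section 3 proves the upper bound. The two constructions occupy Sections 4 and 5, and Section 6 concludes.

## 2. Problem formulation and standing assumptions

Let $\Omega=(0,1)^d$, $d\in\{2,3\}$, be divided into cubes of side $h=1/n$, with $n\ge4$ even. Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise $d$-linear functions, with nodal basis $\{\phi_i\}$, and put $\Phi=\sum_i\phi_i$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and
$$a(u,v)=(\nabla u,\nabla v),\qquad \|e\|_h=\|\nabla e\|+h^{-1}\|e\|,\qquad s_\pm=\max(\pm s,0).$$
The problem is
$$\min\ J(q,u)=\tfrac12 b(u-u_d,u-u_d)+\tfrac12\|q-q_d\|^2\quad\text{s.t.}\quad-\Delta u=q+\gamma^3(\psi-u)_+^3,\tag{2.1}$$
over $q\in L^2(\Omega)$, $u\in H_0^1(\Omega)$. Here either $b=(\cdot,\cdot)$ and $u_d\in L^2(\Omega)$, or $b=a$ and $u_d\in H_0^1(\Omega)$. Both choices are covered by [10]. Global minimizers exist and satisfy, for all $\chi\in H_0^1(\Omega)$,
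$$a(u,\chi)=(q+\lambda,\chi),\qquad a(\chi,p)+(\mu,\chi)=b(u-u_d,\chi),\qquad q=q_d-p,\tag{2.2}$$
where $\lambda=\gamma^3(\psi-u)_+^3$, $w=3\gamma\lambda^{2/3}$, and $\mu=wp$.

The discrete problem replaces $H_0^1(\Omega)$ by $V_h$, with exact integration as in [10, (5.1)]. Its variables carry the index $h$. The residuals
$$\rho(e)=(q_h+\lambda_h,e)-a(u_h,e),\qquad\rho^*(e)=b(u_h-u_d,e)-a(e,p_h)-(\mu_h,e)$$
vanish on $V_h$. The control residual and the iteration error are zero. Hence the remainder in [10, (5.2)] and the estimator in [10, (5.6)] are
$$\mathcal R=J(q,u)-J(q_h,u_h)-\tfrac12\rho^*(u-u_h)-\tfrac12\rho(p-p_h),\tag{2.3}$$
$$\eta_h=\tfrac12\rho^*(Du_h)+\tfrac12\rho(Dp_h).$$
Here $D=i_{2h}^{(2)}-\mathrm{id}$, and $i_{2h}^{(2)}$ is $d$-quadratic interpolation on patches of side $2h$. Every statement about $\mathcal R$ or $\eta_h$ holds for *all* choices of continuous and discrete global minimizers.

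Let $\mathcal A_h(M)$ be the set of data for which $\psi$ vanishes on the cells touching $\partial\Omega$ and
$$\|\psi\|_{H^2}+\|q_d\|+\|b(u_d,\cdot)\|_{H^{-1}}\le M.$$
Finally, set
$$\Gamma=\gamma h^{2-d/3},\qquad\text{so that}\qquad h\sqrt\Gamma=\sqrt\gamma\,h^{2-d/6}.$$

## 3. An upper bound for remainder and estimator

Define $\Pi y\in V_h$ by taking, at each interior node, the mean of $y$ over the cube of side $h$ centered there. This is a positivity preserving interpolant in the manner of Chen and Nochetto [3]. It is $L^6$-stable, and
$$\|y-\Pi y\|_h\le Ch^{s-1}\|y\|_{H^s}\qquad\text{for }y\in H^s\cap H_0^1,\ s=1,2.$$

The following facts about the state equation are proved in Appendix A.

**Lemma 3.1.** *Let $\psi\in H^2(\Omega)$ vanish on the boundary cells. Let $u,u_h$ be the states of the same control $q$, and let $N=\|q\|+\|\psi\|_{H^2}$. With $C$ depending only on $d$:*

(a) *$\|\lambda\|\le\|q+\Delta\psi\|_{L^2(\{\lambda>0\})}$, $\ \|u\|_{H^2}\le CN$, and $\|\nabla(u-u_h)\|\le CNh$.*

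(b) *$\int_T\lambda_h\le CNh^{d/2}$ on every cell $T$. On cells within distance $10h$ of $\partial\Omega$, also $|u_h|\le CNh^{2-d/2-1/6}$.*

(c) *For all $e\in H_0^1(\Omega)$,*
$$\int w_he^2\le CN^{2/3}\Gamma\|e\|_h^2,\qquad|(\lambda_h,e)|\le CNh\big(1+N^{1/3}\sqrt\Gamma\big)\|e\|_h.$$

**Theorem 3.2.** *For all $\gamma>0$ and all data in $\mathcal A_h(M)$,*
$$|J(q,u)-J(q_h,u_h)|\le Ch,\qquad|\mathcal R|+|\eta_h|\le C\big(h+\sqrt\gamma\,h^{2-d/6}\big),$$
*where $C$ depends only on $M$ and $d$.*

*Proof.* Testing with $u-\psi$ shows that any state satisfies $\|\nabla u\|\le C(\|q\|_{H^{-1}}+\|\nabla\psi\|)$. Comparing the minimizer with the control $q_d$ then gives $\|p\|^2\le C(1+\|p\|)$. Testing the adjoint equation with $p$, we obtain
$$\|\nabla u\|^2+\|\nabla p\|^2+\int wp^2\le C.\tag{3.1}$$
This constant depends on $q_d$ only through $\|q_d\|_{H^{-1}}$. Using Lemma 3.1(a), the same argument gives (3.1) for the discrete variables, with $C=C(M)$.

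Both optimal controls are thus bounded in $L^2$. On bounded sets of controls, the two reduced costs differ by at most $Ch$. This proves the first claim.

Next, $|(\mu_h,e)|^2\le\int w_hp_h^2\int w_he^2$. If $\tilde u,\tilde\lambda$ denote the continuous state and force of the control $q_h$, then $\rho(e)=a(\tilde u-u_h,e)+(\lambda_h-\tilde\lambda,e)$. Lemma 3.1 therefore yields
$$|\rho^*(e)|\le C(1+\sqrt\Gamma)\|e\|_h,\qquad|\rho(e)|\le Ch(1+\sqrt\Gamma)\|e\|_h.\tag{3.2}$$
In (2.3) we may replace the weights by $u-\Pi u$ and $p-\Pi p$. This bounds $\mathcal R$.

The operator $D$ acts patchwise and annihilates affine functions. Scaling, Lemma 3.1(a), and (3.1) give $\|Du_h\|_h\le Ch$ and $\|Dp_h\|_h\le C$. This bounds $\eta_h$. □

## 4. Blow-up on a fixed mesh

**Theorem 4.1.** *Fix $h$, and let $\psi=0$ and $b=(\cdot,\cdot)$. There is a nonempty open set of data $(q_d,u_d)\in L^2(\Omega)^2$, in particular including smooth data, for each of which*
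$$c\,(\gamma\log^{d-1}\gamma)^{1/3}\le-\mathcal R\le C\,(\gamma\log^{d-1}\gamma)^{1/3}$$
*for all sufficiently large $\gamma$. The constants $c,C>0$ depend on $h$ and the data.*

*Proof. The data.* Let $z$ be the central node, $\phi=\phi_z$, $\Omega_0=\operatorname{supp}\phi$, and $\Omega'=\Omega\setminus\Omega_0$. Choose smooth $v,\bar\lambda\ge0$ with disjoint supports in the open cells of $\Omega'$, such that
$$(\bar\lambda,\chi)=(\Phi^2v,\chi)=\int_{\Omega'}\Phi^3\chi\qquad\forall\chi\in V_h.\tag{4.1}$$
Suitably normalized radial bumps on disjoint annuli about the cell centers will do. Indeed, on each cell $\chi/\Phi$ is multilinear in the coordinates on which $\Phi$ does not depend, and constant in the others. Since $d$-linear functions are harmonic, $\Delta v\perp V_h$.

Fix $\kappa>0$ with $\kappa(v,\phi_i)\le\frac12(\bar\lambda,\phi_i)$ for all $i$. Consider
$$q_d=-\kappa\Delta v-\bar\lambda+\tilde q,\qquad u_d=\kappa v+\tilde u,\qquad\|\tilde q\|+\|\tilde u\|<\delta,$$
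subject to
$$\theta:=(\tilde q,\phi)/\|\phi\|^2>0,\qquad\vartheta:=-(\tilde u,\phi)-\theta a(\phi,\phi)>0.$$
These data form a nonempty open set. Below, $\delta$ is small and $\gamma$ is large depending on the data. The constants in $C$ and $O(\cdot)$ do not depend on $\delta,\tilde q,\tilde u,\gamma$. Put
$$\ell_i=-(q_d-\theta\phi,\phi_i),\qquad\nu_i=-(u_d,\phi_i)-\theta a(\phi,\phi_i).$$
Then $\ell_z=0$ and $\nu_z=\vartheta$. For $i\ne z$ we have $\ell_i=(\bar\lambda,\phi_i)+O(\delta)>0$ and $\nu_i\ge-\ell_i$.

*The discrete limit.* As $\gamma\to\infty$, the discrete solution operators converge, uniformly on bounded sets, to that of the obstacle problem on $\{\chi\in V_h:\chi\ge0\}$. Write $q=q_d-\theta\phi+f$. The limit state $\bar u$ has nodal values $\bar u_i\ge0$ and complementary nodal forces $\pi_i\ge0$. Up to a constant, its cost is
$$\tfrac12\|f\|^2+\tfrac12\|\bar u\|^2+\theta\pi_z+\textstyle\sum_i\nu_i\bar u_i.$$
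From $\|\nabla\bar u\|^2+\sum\ell_i\bar u_i=(f,\bar u)$ and $\|\bar u\|\le\|\nabla\bar u\|$ we get $\sum\ell_i\bar u_i\le\frac14\|f\|^2$. The displayed cost is thus at least $\frac14\|f\|^2$, and it vanishes at $f=0$. Hence $f=0$ is the unique minimizer. The penalized minimizers stay in a compact set by (3.1), so
$$u_h\to0,\qquad p_h\to\theta\phi,\qquad(\lambda_h,\phi_i)\to\ell_i,\qquad(\mu_h,\phi_i)\to\nu_i.\tag{4.2}$$

*The contact set.* Let $y=-\gamma u_h$, so that $\lambda_h=y_+^3$. Then
$$\int y_+^4+\sum_i(\lambda_h,\phi_i)(y_i)_-=\sum_i(\lambda_h,\phi_i)(y_i)_+.$$
Suppose that $R=\max\{(y_z)_+,\max_{i\ne z}|y_i|\}\to\infty$ along a subsequence. The identity gives $y_+/R\to0$ in $L^4$. The function $y/R$ is bounded on $\Omega'$, and on all of $\Omega$ when $y_z\ge0$. By compactness, $(y_i)_+/R\to0$ for every $i$. The identity now gives $(y_i)_-/R\to0$ for $i\ne z$, a contradiction.

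Thus $y=\sigma-\beta\phi$, with $\sigma\in V_h$ bounded, $\sigma(z)=1$, and $\beta$ bounded below. In particular $\lambda_h$ is bounded in $L^\infty$, and (4.2) implies $\lambda_h\to0$ in $L^1(\Omega_0)$.

Every limit $\bar\sigma$ of $\sigma$ solves $\int_{\Omega'}\bar\sigma_+^3\phi_i=\ell_i$ for $i\ne z$. This is the gradient equation of a convex function. For the right-hand side $(\bar\lambda,\phi_i)$ it is solved by $\Phi$, where the Hessian is positive definite. The inverse function theorem and convexity give $\|\sigma-\Phi\|_\infty\le C\delta$. Since $\Phi=1$ on $\Omega_0$, it follows that $\beta\to\infty$.

We have $w_h=3\gamma(\sigma-\beta\phi)_+^2$, and $|\{0<\phi<s\}|\asymp s\log^{d-1}(1/s)$ for small $s$. Therefore
$$I_r:=\int_{\Omega_0}w_h\phi^r\asymp\gamma\beta^{-r-1}\log^{d-1}\beta,\qquad r=0,1,2.$$

*The multiplier.* Write $p_h=\theta_\gamma\phi-\xi$ with $\xi(z)=0$, so that $\theta_\gamma\to\theta$. We have $(w_h\xi,\xi)\ge c\gamma\|\xi\|_\infty^2$, while $|(\mu_h,\xi)|\le C\|\xi\|_\infty$ by (4.2). Hence
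$$\gamma\|\xi\|_\infty\le C(\theta I_1+1).$$
Since $I_1^2\le I_0I_2$ and $I_1\le I_0=o(\gamma)$, this gives $(w_h\xi,\phi)=o(I_2+1)$. Now $(\mu_h,\phi)\to\vartheta$ forces $I_2\to\vartheta/\theta$. With data-dependent constants,
$$I_1\asymp\beta\asymp(\gamma\log^{d-1}\gamma)^{1/3}.$$
Moreover $\|\mu_h\|_{L^1}\le C\theta I_1$. Using (4.1), and then the boundedness of $(\mu_h,\Phi)$, we find
$$(\mu_h,v)=-(w_h\xi,v)=-(w_h\xi,\Phi)+O(\delta\theta I_1)=-\theta I_1(1+O(\delta)).$$

*The continuous solution.* Let $u^0$ be the state of $q^0=-\kappa\Delta v-\bar\lambda$. Since $v$ and $\bar\lambda$ have disjoint supports, comparison gives $\kappa v-C/\gamma\le u^0\le\kappa v$. Thus $J(q^0,u^0)\le C\delta^2$, and every minimizer satisfies $\|q-q^0\|\le C\delta$. Comparison also gives $|u-u^0|\le(-\Delta)^{-1}|q-q^0|$, so $\|u-\kappa v\|_\infty\le C\delta$.

All terms in (2.3) other than $\frac12(\mu_h,u)$ are bounded. Hence
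$$\mathcal R=-\tfrac12\theta I_1(\kappa+O(\delta))+O(1),$$
and the assertion follows for small $\delta$. □

## 5. Sharpness of the upper bound

**Theorem 5.1.** *There are constants $M_0,\Gamma_0,c>0$ with the following property, for either choice of $b$. If*
$$\Gamma_0h^{d/3-2}\le\gamma\le\exp(h^{-1/10}),$$
*then $\mathcal A_h(M_0)$ contains data with $\mathcal R\ge c\sqrt\gamma\,h^{2-d/6}$, and data with $\eta_h\ge c\sqrt\gamma\,h^{2-d/6}$.*

Together with Theorem 3.2, this determines the admissible couplings.

**Corollary 5.2.** *Let $M\ge M_0$ and $\gamma=\gamma(h)\le\exp(h^{-1/10})$. As $h\to0$, the supremum of $|\mathcal R|$ over $\mathcal A_h(M)$*

1. *is bounded if and only if $\gamma=O(h^{d/3-4})$;*
2. *tends to zero if and only if $\gamma=o(h^{d/3-4})$;*
3. *is $O(h)$ if and only if $\gamma=O(h^{d/3-2})$.*

*The same holds for $|\eta_h|$.*

We build a row of about $\log_4\Gamma$ levers, each of which doubles a displacement. Raising the obstacle by $O(1/\Gamma)$ at one end then raises the discrete optimal value by at least $ch/\sqrt\Gamma$. The derivative of that value with respect to the obstacle is $\mu_h$, which must therefore be large.

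### 5.1. Construction

We scale and translate $\Omega$ to $(-5,n-5)^d$, so that cells have side one. States and obstacles are divided by $h^{2-d/2}$. Controls, forces $\lambda$, and adjoint states are divided by $h^{-d/2}$. The scaled $u,\psi,q,\lambda$ are called $U,\Psi,Q,\Lambda$. Then
$$\Lambda=\Gamma^3(\Psi-U)_+^3,\qquad\|q\|=\|Q\|,\qquad\|\Delta u\|=\|\Delta U\|,\qquad\|\nabla u\|=h\|\nabla U\|.$$
A scaled function inserted into $\mu_h$, $\rho^*$, or $b$ is first scaled back as a state.

Let $k$ be the even integer with $4^k\le\Gamma<4^{k+2}$, and let $\varepsilon=2^{-k}$. Then $k\le h^{-1/10}$. We will fix a large $K$, a small $m\le1/100$, and a large $L$, in this order. Finally we take $\Gamma_0$, and hence $k$, large. Constants $c,C$ are independent of $K,m,L,h,\gamma$, and $o(\cdot)$ refers to $k\to\infty$.

Write $x=(x_1,x')$ and $T_j=[j,j+1]\times[0,1]^{d-1}$. Let
$$B_r=[-r,k+1+r]\times[-r,1+r]^{d-1},\qquad\Sigma=[\tfrac14,\tfrac34]^{d-1}.$$
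The box $B_4$ contains no boundary cell, but lies within distance 10 of the boundary. Poincaré's inequality and norm equivalence give
$$\|\chi\|_{L^\infty(B_4)}\le C\|\nabla\chi\|\qquad\forall\chi\in V_h.\tag{5.1}$$

*The obstacle.* For $0\le j<k$, define *pads* $E_j$ with heights $s_j$ by
$$E_j=[y_j-m_j,y_j+m_j]\times\Sigma,\qquad y_j=j+\tfrac13,\qquad m_j=m2^{-3j/4},\qquad s_j=2^{j/8}/\Gamma.$$
Add two pads of height $s_g=s_k=0$:
$$E_g=[\tfrac1{10},\tfrac18]\times\Sigma,\qquad E_k=[k+\tfrac14,k+\tfrac34]\times\Sigma.$$
The *zone* $Z_i$ is the $\frac1{50}$-neighborhood of $E_i$. A partition of unity gives $\Psi_0$, supported in $B_4$ with $\|\Psi_0\|_{W^{2,\infty}}\le C/k$, such that

- $\Psi_0=s_i-\operatorname{dist}(\cdot,E_i)^2/k$ on each $Z_i$;
- $\Psi_0\le-c/k$ on the rest of $B_3$;
- $\Psi_0\le0$ outside $B_3$.

Choose a smooth cutoff $0\le\zeta\le1$, compactly supported in $(0,\frac14)\times(0,1)^{d-1}$ and equal to 1 on $Z_g$. Set
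$$v=(\tfrac13-x_1)(1-x_1)\zeta^4,\qquad\Psi_t=\Psi_0+tv,\qquad0\le t\le\tau:=K/\Gamma.$$
Then $0\le v\le1$, $|\Delta v|\le C\sqrt v$, and $\Delta v\perp V_h$.

The function $\hat\Lambda=\Gamma^3(\Psi_0)_+^3$ is supported within distance $\sqrt{ks_j}=o(m_j)$ of the pads $E_j$, $j<k$. It is constant on $E_j$, with mass
$$\omega_j=\Gamma^3s_j^3|E_j|=2|\Sigma|\,m\,2^{-3j/8}.$$
Its mass on $Z_j\setminus E_j$ is $o(\omega_j)$.

*The cost.* For a multilinear function $V$ on $[0,1]^{d-1}$, let $\phi_{j,V}\in V_h$ take the values $V(x')$ at the nodes $(j,x')$, $x'\in\{0,1\}^{d-1}$, and zero at all other nodes. Put
$$P=\varepsilon\sum_{j=0}^k(-2)^j\phi_{j,1}.$$
This function is bounded in $H^1\cap W^{1,1}$, and
$$P=-3\varepsilon(-2)^j(x_1-y_j)\ \text{ on }T_j\ (j<k),\qquad P\ge\varepsilon/4\ \text{ on }Z_g,\qquad P\ge0\ \text{ on }Z_k.\tag{5.2}$$
By symmetry, $(\hat\Lambda,P)=0$. Define $Q_d,u_d\in V_h$ by
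$$(Q_d,\chi)=(hP-\hat\Lambda,\chi),\qquad b(u_d,\chi)=-h\Big(a(P,\chi)+\int_{E_k}\chi\Big)\qquad\forall\chi\in V_h.$$
With the obstacle $\Psi_t$, these data lie in $\mathcal A_h(C)$. For $Q_d$, use $\sum\omega_j^2\le C$. For $u_d$, use (5.1) and, if $b=(\cdot,\cdot)$, the $H^1$-stability of the $L^2$ projection on uniform meshes.

Write $Q=Q_d-hP+f$. The discrete state equation becomes
$$a(U,\chi)=(f+\Lambda-\hat\Lambda,\chi)\qquad\forall\chi\in V_h.\tag{5.3}$$
Taking $\chi=P$ shows that, up to a constant independent of $t$, the discrete cost is
$$\tfrac12\|f\|^2+\tfrac12b(U,U)+hF,\qquad F:=\int_{E_k}U+(\Lambda,P).\tag{5.4}$$
For $t=0$ and $f=0$ the state is $U=0$, and (5.4) vanishes.

### 5.2. The discrete state

Put $\lambda_j(V)=\int_{Z_j}\Lambda\,V(x')\,dx$ and $G=\int_{Z_g}\Lambda$.

**Lemma 5.3.** *Let $0\le t\le\tau$ and $\|f\|\le h^{2/5}$. Let $U$ solve (5.3) with an obstacle $\Psi\le\Psi_t$ that equals $\Psi_t$ on the zones and outside $B_3$. Then, with a constant $C_0\ge1$,*
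$$|U|\le\delta:=C_0k\big(h^{-1/6}\|f\|+\varepsilon\big)\quad\text{on }B_4,\qquad k\delta=o(1).$$
*In $B_3$, the inequality $U<\Psi_t$ can hold only within distance $\sqrt{3k\delta}$ of a pad. Moreover,*
$$|(\Lambda-\hat\Lambda,\phi_{j,V})|\le C\delta\|V\|_\infty\qquad(0\le j\le k),\tag{5.5}$$
$$\lambda_j(1)\le C(\omega_j+\delta)\quad(j<k),\qquad\lambda_k(1)\le C,\qquad G\le Cm.\tag{5.6}$$

*Proof.* First, $k\delta\le C_0(h^{1/30}+k^2\varepsilon)=o(1)$. Let $Y$ be the discrete state for the control $f$ and the zero obstacle, with force $\Lambda_Y$. By Lemma 3.1(b), on cells $T\subset B_4$ both $|Y|$ and $\int_T\Lambda_Y$ are at most $\beta:=Ch^{-1/6}\|f\|=o(1/k)$.

Obtain $Y^0$ from $Y$ by setting the nodal values in $B_0$ to zero, and let $\Theta=U-Y^0$. Then
$$a(U-Y,\Theta)=\int(\Lambda-\hat\Lambda-\Lambda_Y)\Theta.$$
We examine the integrand in four regions.

- Outside $B_4$, it is nonpositive by monotonicity.
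- On $B_4\setminus B_1$, we have $\Psi\le0$ and $Y^0=Y$. Thus $\Theta>0$ implies $\Lambda\le\Lambda_Y$.
- On $B_1\setminus B_0$, we have $\Psi<Y^0$. Thus $\Theta>0$ implies $\Lambda=0$.
- On $B_0$, we have $\Theta=U$. Here $(\Lambda-\hat\Lambda)U\le0$, except on $\operatorname{supp}v$, where it is at most $\Gamma^3\tau^4$.

The integral is therefore at most $\int_{B_4}\Lambda_Y|\Theta|+K^4/\Gamma$. With (5.1) and $\|\nabla(Y-Y^0)\|\le C\sqrt k\beta$, we get
$$\|\nabla\Theta\|^2\le Ck\beta\|\nabla\Theta\|+K^4\varepsilon^2.$$
For $k\ge K^2$, (5.1) now gives $|U|\le\delta$ on $B_4$.

At a point of $B_3$ with $U<\Psi_t$ we have $\Psi_0>-2\delta$. This locates the point as claimed. Estimate (5.5) follows from (5.3), and the choice $V=1$ gives (5.6). □

**Lemma 5.4.** *There are constants $K$ and $c_1\in(0,1)$ such that, for all sufficiently small $m$, all large $k$, the obstacle $\Psi_\tau$, and $\|f\|\le h^{2/5}$,*
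$$\tfrac12\|f\|^2+hF\ge c_1mh\varepsilon.$$

*Proof.* Let $\sigma_j=\|U\|_{L^\infty(T_j)}\le\delta$.

*A first bound for $F$.* For $j<k$, the restriction of $(\Psi_0-U)_+$ to $Z_j$ has compact support. Integrating the $x_1$-derivative of its fourth power gives $\int_{Z_j}\Lambda\,\partial_1\Psi_0=\int_{Z_j}\Lambda\,\partial_1U$. On $Z_j$ we have $|\frac k2\partial_1\Psi_0+x_1-y_j|\le m_j$ and $|\partial_1U|\le2\sigma_j$. Hence
$$\Big|\int_{Z_j}\Lambda\,(x_1-y_j)\Big|\le\lambda_j(1)(m_j+k\sigma_j).$$
Next, $\lambda_k(1)\le C$ implies $\int_{E_k}U_-\le C/\Gamma$. Norm equivalence on $T_k$ then gives $\int_{E_k}U\ge c\sigma_k-C/\Gamma$. By (5.2),
$$F\ge c(\sigma_k+\varepsilon G)-\frac C\Gamma-C\varepsilon\sum_{j<k}2^j(\omega_j+\delta)(m_j+k\sigma_j).\tag{5.7}$$

*Large controls.* Suppose $k\delta\ge\varepsilon^{3/8}$. Both brackets in the sum are then at most $C2^{3(k-j)/8}k\delta$, so $F\ge-Ck^2\delta^2$. The definition of $\delta$ gives $\|f\|\ge ch^{1/6}\delta/k$. Since $k^4\le h^{-2/5}$,
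$$\tfrac12\|f\|^2+hF\ge(ch^{11/15}-Ch)k^2\delta^2\ge h\varepsilon.$$

*Balance of forces.* From now on let $k\delta<\varepsilon^{3/8}$. Then $\delta=o(\omega_j)$ uniformly in $j<k$. Contact in $Z_j$ requires $|x_1-y_j|\le e_j:=m_j+\sqrt{3k\delta}$, and $\sum_je_j\le Cm$. Let a bar denote the mean over $\Sigma$, and put
$$r_j=\max_{\|V\|_\infty\le1}\big|\lambda_j(V)/\omega_j-\overline V\big|.$$
For $1\le j<k$ and $\|V\|_\infty\le1$, (5.5) gives
$$\Big|\tfrac13\big(\lambda_{j-1}(V)-\omega_{j-1}\overline V\big)+\tfrac23\big(\lambda_j(V)-\omega_j\overline V\big)\Big|\le Cm\omega_j.$$
Thus $r_j\le2^{-5/8}r_{j-1}+Cm$. The case $j=0$ of (5.5) gives $r_0\le C(G/m+m)$. Hence
$$r_j\le C\big(2^{-5j/8}G/m+m\big).\tag{5.8}$$

*The lever relation.* Let $V_j=U(y_j,\cdot)$. Jensen's inequality on $E_j$ and $\lambda_j(1)\le C\omega_j$ give $\overline{(V_j)_-}\le Cs_j$. At contact points in $Z_j$ we have $V_j(x')\le s_j+2e_j\sigma_j$. Integrating against $\Lambda$, we obtain
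$$\overline{V_j}\le C(s_j+e_j\sigma_j)+r_j\|V_j\|_\infty.$$
By norm equivalence, $c\|V_j\|_\infty\le\overline{|V_j|}=\overline{V_j}+2\overline{(V_j)_-}$. So there is a constant $r_*>0$ such that
$$r_j\le r_*\quad\Longrightarrow\quad\|V_j\|_\infty\le C(s_j+e_j\sigma_j).$$
Put $a_j=\|U(j,\cdot)\|_{L^\infty([0,1]^{d-1})}$, so that $\sigma_j=\max(a_j,a_{j+1})$. Since $3V_j=2U(j,\cdot)+U(j+1,\cdot)$, the last bound yields $a_j\le\frac12(1+Ce_j)a_{j+1}+Cs_j$. Iteration gives
$$\sigma_j\le C(2^{j-k}\sigma_k+s_j),\qquad\text{provided }r_i\le r_*\text{ for }j\le i<k.\tag{5.9}$$

*Conclusion.* By (5.8) and $G\le Cm$, estimate (5.9) applies to all $j\ge k/2$. For $j<k/2$ we use $k\sigma_j\le\varepsilon^{3/8}$ instead. Thus
$$\varepsilon\sum_{j<k}2^j\omega_jm_j\le Cm^2\varepsilon,\qquad\varepsilon\sum_{j<k}2^j\omega_jk\sigma_j\le C\varepsilon^{17/16}+Ck\varepsilon^{3/8}(\sigma_k+\varepsilon).$$
For large $k$, (5.7) becomes
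$$F\ge c(\sigma_k+\varepsilon G)-Cm^2\varepsilon.\tag{5.10}$$

By (5.8), there is a constant $c_*>0$ such that, for small $m$, $G\le c_*m$ implies $r_j\le r_*$ for all $j$. If $G>c_*m$, then (5.10) proves the lemma.

If $G\le c_*m$, then (5.9) gives $\sigma_0\le C(\varepsilon\sigma_k+1/\Gamma)$. On $E_g$ we have $\Psi_\tau\ge cK/\Gamma$, so $G\le C$ forces $\sigma_0\ge(cK-C)/\Gamma$. For a sufficiently large constant $K$, these two bounds give $\varepsilon\sigma_k\ge16/\Gamma>\varepsilon^2$. Again (5.10) proves the lemma. □

### 5.3. Proof of Theorem 5.1

*A large multiplier.* Let $\mathcal V(t)$ be the minimum of (5.4), so that $\mathcal V(0)\le0$. At any minimizer, (3.1) and Lemma 3.1(b) give
$$|F|=\Big|\int_{E_k}U+a(U,P)-(f,P)\Big|\le Ch^{-1/6}.$$
Consequently,
$$\mathcal V(t)\le h\varepsilon\quad\Longrightarrow\quad\|f\|\le Ch^{5/12}\le h^{2/5}.\tag{5.11}$$
Lemma 5.4 now shows $\mathcal V(\tau)\ge c_1mh\varepsilon$.

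The reduced cost is $C^1$ in $(t,f)$, and its minimizers lie in a compact subset of $V_h$. Thus $\mathcal V$ is Lipschitz. By the classical envelope argument, wherever $\mathcal V'(t)$ exists it equals the partial $t$-derivative of the reduced cost at *every* minimizer. By the adjoint equation, this derivative is $(\mu_h,v)$.

Integrate $\mathcal V'$ up to the first point where $\mathcal V=c_1mh\varepsilon$. This yields a $t$ with $\mathcal V(t)\le h\varepsilon$ such that every minimizer satisfies
$$(\mu_h,v)\ge c_1mh\varepsilon/\tau\ge(c_1m/K)\,h\sqrt\Gamma.\tag{5.12}$$
Fix this $t$, and call the resulting data the *basic data*.

*The remainder.* Replace $Q_d$ by $Q_d-L\Delta v$. Since $\Delta v\perp V_h$, the optimal $u_h,p_h,\mu_h$ are unchanged. So is $\rho^*$, while $\rho(e)$ changes by at most $CLh\|e\|_h$. For $Lh\le1$, the norm $\|q_d\|_{H^{-1}}$ stays bounded, so (3.1) holds independently of $L$.

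In this step, let $U,\Lambda$ denote the *continuous* optimal state and force. Put $\hat U=U-Lv$ and $S=(\Psi_t-\hat U)_+$. Then
$$-\Delta(\hat U-\Psi_t)=g+\Lambda,\qquad\|g\|\le C,\qquad\Lambda=\Gamma^3(S-Lv)_+^3.$$
Outside $T_0$ we have $\Lambda\ge S^3$. Testing with $S^3$ therefore gives
$$\tfrac34\|\nabla(S^2)\|^2+\int_{\Omega\setminus T_0}S^6\le C\|S\|_{L^6}^3.$$
Because $T_0$ is near the boundary, $\|S\|_{L^6(T_0)}^4\le C\|\nabla(S^2)\|^2$. It follows that $\|S\|_{L^6}\le C$.

Where $\Lambda>0$ we have $Lv<S$, and hence $L|\Delta v|\le C\sqrt{LS}$. Lemma 3.1(a) yields $\|\Lambda\|\le C\sqrt L$, so $\|\Delta\hat U\|\le C\sqrt L$.

In (2.3), write $\rho^*(u-u_h)=L\rho^*(v)+\rho^*(\hat U-\Pi\hat U)$, and note that $\rho^*(v)=-(\mu_h,v)+O(h)$. With (3.2), (5.12), and the first estimate of Theorem 3.2,
$$\mathcal R\ge\Big(\frac{c_1m}{2K}L-C\sqrt L\Big)h\sqrt\Gamma-C_Lh.$$
Taking $L$ and then $\Gamma_0$ large proves the claim for $\mathcal R$.

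*The estimator.* Return to the basic data. Let $H\in V_h$ equal 1 at the nodes $(0,x')$, $x'\in\{-1,0,1\}^{d-1}$, and 0 at all other nodes. The cube $[-1,1]^d$ is a patch. The function $H/3-DH$ is supported in $[-1,1]\times[-3,3]^{d-1}\subset B_3$, and on $T_0$ it equals $(\frac13-x_1)(1-x_1)$.

By (5.11) and Lemma 5.3, on the contact set this function differs from $v$ only in $Z_0$, and there by at most $2m$. In scaled variables, the discrete version of (3.1) bounds $\int w_hp_h^2$ by $Ch^2$. Hölder's inequality and (5.6) give $\int_{Z_0}3\Gamma\Lambda^{2/3}\le C\Gamma m^{2/3}$. By the Cauchy–Schwarz inequality,
$$(\mu_h,H/3-DH)\ge\big(c_1m/K-Cm^{4/3}\big)h\sqrt\Gamma\ge\frac{c_1m}{2K}\,h\sqrt\Gamma\tag{5.13}$$
for small $m$.

Let $0\le\zeta_0\le1$ be a smooth cutoff supported in the interior of $T_0$ and equal to 1 on $Z_g\cup Z_0$. With the discrete Laplacian $\Delta_h$ and the scaled target $U_d$, consider the data
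$$\Psi_t+L\zeta_0H,\qquad Q_d-L\Delta_hH,\qquad U_d+LH.$$
They lie in $\mathcal A_h(C_L)$. Writing their discrete state as $U+LH$ gives (5.3) and (5.4) with the lowered obstacle $\Psi=\Psi_t-L(1-\zeta_0)H$.

By Lemma 5.3, the two problems have the same $U$ and $\Lambda$ whenever $\|f\|\le h^{2/5}$. The new minimum is therefore at most $\mathcal V(t)$. The proof of (5.11) applies to the new problem, with $C_L$ in place of $C$. Thus both problems have the same minimizers $f$, with the same $p_h$, $\mu_h$, and $\rho^*$.

The residual $\rho(e)$ changes by at most $CLh\|e\|_h$, and $Du_h$ changes by $L\,DH$. Since $\rho^*(H)=0$,
$$\rho^*(DH)=(\mu_h,H/3-DH)+O(h).$$
Theorem 3.2 for the basic data and (5.13) show that the new estimator satisfies
$$\eta_h\ge\Big(\frac{c_1m}{4K}L-C\Big)h\sqrt\Gamma-CLh.$$
Taking $L$ and then $\Gamma_0$ large completes the proof. □

**Remark 1.** Multiplying all data by $s>0$ and $\gamma$ by $s^{-2/3}$ multiplies $\mathcal R$ and $\eta_h$ by $s^2$. If $s$ is a suitable power of $h$, our data $(\psi,q_d,u_d)$ become bounded in $W^{2,\infty}\times L^\infty\times W^{1,\infty}$. Starting from $\gamma=\exp(h^{-1/10})$, we see that even for such data no bound $C\gamma^\alpha h^{-N}$ with $\alpha<\frac12$ can hold, whatever $N$ is.

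## 6. Conclusions

The remainder of [10] has no bound independent of the penalty parameter, even for a zero obstacle and fixed smooth data. In the setting of Section 2, the factor $\gamma^3$ can be lowered to $\gamma^{1/2}$ and no further. The same growth occurs in the computable estimator, which can exceed the discretization error by a factor of order $(\gamma h^{2-d/3})^{1/2}$.

Theorem 5.1 is a worst-case statement over $\mathcal A_h(M)$. For smoother data classes the best power of $h$ remains open, as does the largest growth in $\gamma$ for fixed data. Both constructions use exact integration and make no assertion about penalties evaluated by nodal quadrature.

## Appendix A. Proof of Lemma 3.1

Part (a) adapts classical arguments from [6, 9, 11].

(a) Since $H^1\subset L^6$, we have $\lambda\in L^2$. Hence $u\in H^2$ and $\lambda\in H_0^1$. Monotonicity gives
$$0\ge a(u-\psi,\lambda)=(q+\Delta\psi+\lambda,\lambda),$$
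which proves the first two bounds.

Let $I_h$ denote nodal interpolation. Obtain $\psi_h\in V_h$ by raising $I_h\psi$, at each interior node, by the largest value of $|\psi-I_h\psi|$ on the adjacent cells. Then $\|\psi_h-\psi\|_h\le CNh$. Also $\psi_h\ge\psi$ everywhere, because $\psi=0$ on the boundary cells. Put
$$v_h=\psi_h+\Pi(u-\psi),\qquad\lambda_v=\gamma^3(\psi-v_h)_+^3.$$
Then $\|u-v_h\|_h\le CNh$ and $(\psi-v_h)_+\le\Pi((\psi-u)_+)$. The $L^6$-stability of $\Pi$ gives $\|\lambda_v\|\le CN$. Now consider
$$a(u-u_h,v_h-u_h)=\int(\lambda-\lambda_h)(v_h-u_h).$$
The integrand is positive only where $u_h$ lies between $u$ and $v_h$. There it is at most $(\lambda+\lambda_v)|u-v_h|$. On $A=\{\lambda_h>8\max(\lambda,\lambda_v)\}$ it is at most $-\frac7{16}\lambda_h(\psi-u_h)$. Therefore
$$\|\nabla(u-u_h)\|^2+\int_A\lambda_h(\psi-u_h)\le CN^2h^2.\tag{A.1}$$

(b) For every interior node,
$$(\lambda_h,\phi_i)=(\lambda,\phi_i)+a(u_h-u,\phi_i)\le CNh^{d/2}.$$
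Thus $\int_T\lambda_h\Phi\le CNh^{d/2}$. On interior cells, $\Phi=1$. On a boundary cell, $\lambda_h=\gamma^3\Phi^3(u_h/\Phi)_-^3$, where $\Phi$ and $u_h/\Phi$ depend on disjoint sets of coordinates. Fubini's theorem gives $\int_T\lambda_h\le C\int_T\lambda_h\Phi$.

Near the boundary, the embedding $H^2\subset C^{0,\,2-d/2-1/6}$ gives the asserted pointwise bound for $u$. Poincaré's inequality gives $\|u-u_h\|_{L^2(T)}\le CNh^2$ there. An inverse estimate then transfers the bound to $u_h$.

(c) By Hölder's inequality, part (b), and the scaled Sobolev inequality,
$$\int_Tw_he^2\le3\gamma\Big(\int_T\lambda_h\Big)^{2/3}\|e\|_{L^6(T)}^2\le CN^{2/3}\Gamma\int_T\big(|\nabla e|^2+h^{-2}e^2\big).$$
Summation over the cells gives the first bound.

Outside $A$, we have $\|\lambda_h\|_{L^2(\Omega\setminus A)}\le CN$. On $A$, the identity $3\lambda_h^2=w_h\lambda_h(\psi-u_h)$ gives
$$\int_A\lambda_h|e|\le\Big(\int_A\lambda_h(\psi-u_h)\Big)^{1/2}\Big(\int w_he^2\Big)^{1/2}.$$
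The second bound now follows from (A.1). □
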